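# HOW FAR A MODE CAN TRAVEL UNDER NORMAL KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

> When a density or a sample is smoothed by a normal kernel of increasing bandwidth, its modes move, and may reverse direction many times. We ask how great a distance they can cover. For a unimodal density with standard deviation $\sigma$, the total distance over all bandwidths is shown to be at most $\sqrt3\,\sigma$, and at most half the length of the support. Both constants are sharp. The first bound extends the mean–mode inequality of Johnson and Rogers from the two ends of the path to its whole length, and gives a sharp bound for the part of a sample's mode tree above the first critical bandwidth. By excising one mode at a time, we deduce that the modes of a continuous density with bounded support and finitely many modes cover a finite distance. For samples of size $n$, the greatest distance that all the modes together can cover is of order $n$ times the range.

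*AMS subject classifications.* Primary 62G07, 60E15; secondary 35K05.
*Key words and phrases.* Gaussian quadrature, heat equation, kernel density estimation, mode tree, unimodality.

**1. Introduction.** A *mode trace* is the curve followed by a local maximum of the kernel estimate

$$\hat f_h(x)=\frac1n\sum_{j=1}^n\phi_h(x-X_j)\tag{1}$$

as the bandwidth $h$ varies, where $\phi_h$ is the $N(0,h^2)$ density. Raising $h$ never adds a mode, and only one is left above the critical bandwidth $h_{\mathrm{crit},1}$ [Silverman (1981)]. Minnotte and Scott (1993) assemble the traces into a "mode tree."

Minnotte (1997) bases a test on this tree. To decide whether a mode seen at some location is real, he follows its trace down until it is about to split, and there computes the mass

$$M_i=\int_{v_{i-1}}^{v_i}\big[\hat f_h(x)-\max\{\hat f_h(v_{i-1}),\hat f_h(v_i)\}\big]_+\,dx,\tag{2}$$

where $v_{i-1}$ and $v_i$ are the adjacent antimodes. His Theorem 1 shows that the *size* of a mode is monotone between splits. Its *location* need not be monotone, although the traces are described as roughly vertical and the procedure treats all points of a trace as one feature. This suggests a question: how far from vertical can a trace be?

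Earlier results control where a mode can be. Johnson and Rogers (1951) prove that a mode $m$ of a unimodal distribution with mean $\mu$ and variance $\sigma^2$ satisfies

$$|m-\mu|\le\sqrt3\,\sigma,\tag{3}$$

and Sato (1986) gives related moment bounds. For compactly supported data, the highest point of the smoothed density stays in the convex hull of the support and tends to the mean [Chavel and Karp (1990)]. Such statements allow a mode to cross the same ground any number of times.

Other work describes the motion locally. Lindeberg (1994) studies the drift velocity of critical points. Angenent (1988) and Allen and Kon (2014) describe zero curves of solutions of the heat equation, and Han and Lin (1994) give interior bounds on the measure of zero sets, with constants depending on the solution. In two or more dimensions, Enciso, García-Ferrero and Peralta-Salas (2019) show that a local maximum can be made to follow any prescribed curve approximately. We know of no earlier bound on the length of a whole trace, even for a general unimodal density.

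We show that in the unimodal case the right side of (3) bounds the total distance covered by the mode on its way to the mean. The proof rests on the fact that, at the turning points of an auxiliary curve, the density satisfies a two-point Gaussian quadrature rule. The intervals between the nodes of these rules turn out to be nested. The excision in (2) then carries the result over, locally, to densities with several modes.

**2. Measuring traces.** For a density $f$, write $f_h=f*\phi_h$, the expectation of (1). Let $N(x)$ be the number of bandwidths $h>0$ at which $x$ is a mode of $f_h$, and define the *horizontal length* of the mode tree by

$$\Lambda(f)=\int N(x)\,dx.$$

By Banach's indicatrix theorem, each continuous trace contributes its total variation. The same quantity computed from $\hat f_h$ is denoted $\hat\Lambda$.

We call $f$ *unimodal about* $m$ if it is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. Take $m=0$ for the moment. By Khinchine's representation [Feller (1971), Section V.9], $f$ is a mixture of uniform densities with endpoints $0$ and $y$, where $y$ has a law $\kappa$ with no atom at $0$. Hence

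$$f_h'(x)=-\phi_h(x)\int\frac{e^{\theta y-\beta y^2/2}-1}{y}\,d\kappa(y),\qquad \theta=\frac{x}{h^2},\quad\beta=\frac1{h^2}.\tag{4}$$

The integral has a strictly positive derivative in $\theta$. So $f_h$ has exactly one critical point $u(h)$, which is a nondegenerate maximum, and $\Lambda(f)=\int_0^\infty|u'(h)|\,dh$. The change of variables in (4) is the Appell transformation [Widder (1975)].

Most of the work will be done under a temporary restriction.

ASSUMPTION.

(A) $f$ is unimodal, is bounded and vanishes outside a bounded interval $[a,b]$.

Under (A), $\nu=-df$ is a finite signed measure on $[a,b]$ of total mass zero, jumps included. With any choice of origin,

$$f_h'(x)=-\phi_h(x)F(\theta,\beta),\qquad F(\theta,\beta)=\int e^{\theta y-\beta y^2/2}\,d\nu(y).\tag{5}$$

The trace becomes the zero curve $\theta(\beta)=\beta u(\beta^{-1/2})$ of the entire function $F$. Since $F(0,0)=0$ and $F_\theta(0,0)=1$, the implicit function theorem shows that $\theta(\beta)$ is analytic on a neighborhood of $[0,\infty)$, with $\theta(0)=0$. Put $\gamma=\theta'$. Then

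$$u(\beta^{-1/2})=\int_0^1\gamma(t\beta)\,dt,\tag{6}$$

so the total variation of $u$ is at most that of $\gamma$.

To study $\gamma$, set $g_\beta(y)=\theta(\beta)y-\beta y^2/2$ and define

$$\langle p\rangle_\beta=\frac{\int p\,e^{g_\beta}\,d\nu}{\int y\,e^{g_\beta}\,d\nu},\qquad W(\beta)^2=\big\langle(y-\gamma(\beta))^3\big\rangle_\beta .$$

If $f$ is unimodal about $m$, then $(y-m)\,d\nu$ is a probability measure. As $\int e^{g_\beta}d\nu=0$, the denominator is positive, and

$$\langle(y-m)\chi\rangle_\beta\ge0\quad\text{for every continuous }\chi\ge0\text{ on }[a,b].\tag{7}$$

Proposition 1 will show that $W^2>0$, and we take $W>0$. Integration by parts gives $\langle p\rangle_0=\int p'f$ for polynomials $p$, from which $\gamma(0)=\mu$ and $W(0)=\sqrt3\,\sigma$.

**3. Theoretical results.** Our main result does not require (A).

THEOREM 1. *Let $f$ be a unimodal density with mean $\mu$ and finite variance $\sigma^2$. As $h$ increases from $0$ to $\infty$, $u(h)$ moves from a point about which $f$ is unimodal to $\mu$, and*

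$$\Lambda(f)=\int_0^\infty|u'(h)|\,dh\le\sqrt3\,\sigma.$$

*If $f$ vanishes outside $[a,b]$, then also $\Lambda(f)\le(b-a)/2$.*

Keeping only the two ends of the path recovers (3). The theorem also shows that, over all bandwidths together, the mode can make no more than $\sqrt3\,\sigma/d$ swings of size $d$.

The proof uses two propositions. The first records the algebra of the functional $\langle\cdot\rangle_\beta$. The inequality $|\gamma-m|\le W$ in it is (3) for a reweighted density.

PROPOSITION 1. *Under* (A), *the following hold at every $\beta\ge0$.*

(i) *For every real $\ell$, $\;W^2-(\gamma-\ell)^2=\langle(y-\ell)(y-2\gamma+\ell)^2\rangle_\beta$.*

(ii) *$W^2>0$. If $f$ is unimodal about $m$, then $|\gamma-m|\le W$ and $a+m\le2\gamma\le b+m$.*

(iii) *Suppose $\gamma'(\beta)=0$, and put $L=\gamma-W$, $R=\gamma+W$. Then $a\le L<R\le b$, and every polynomial $P$ of degree at most four satisfies*

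$$\langle P\rangle_\beta=\frac{P(R)-P(L)}{R-L}.\tag{8}$$

The second is the essential step. It says that the interval $[\gamma-W,\gamma+W]$ at a stationary point of $\gamma$ lies inside the corresponding interval at every larger bandwidth.

PROPOSITION 2. *Under* (A), *if $0\le\beta_1<\beta_2$ and $\gamma'(\beta_2)=0$, then*

$$|\gamma(\beta_1)-\gamma(\beta_2)|+W(\beta_2)\le\min\Big\{W(\beta_1),\frac{b-a}2\Big\}.$$

Theorem 1 applies directly to data. Let $s^2=n^{-1}\sum(X_j-\bar X)^2$. For $h_0>h_{\mathrm{crit},1}$, the estimate $\hat f_{h_0}$ is a unimodal density with variance $s^2+h_0^2$, and smoothing it gives the estimates with $h>h_0$. Letting $h_0$ decrease to $h_{\mathrm{crit},1}$ yields the following.

COROLLARY. *For every sample, the single trace $\hat u(h)$, $h>h_{\mathrm{crit},1}$, has total variation at most $\{3(s^2+h_{\mathrm{crit},1}^2)\}^{1/2}$.*

We turn to densities with $k$ modes, in the following sense.

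ASSUMPTION.

(B) $f$ is continuous, and there are finite points $v_0<m_1<v_1<\dots<m_k<v_k$ such that $f$ vanishes outside $[v_0,v_k]$, is nondecreasing and nonconstant on each $[v_{i-1},m_i]$, and is nonincreasing and nonconstant on each $[m_i,v_i]$.

Let $c_i$ be the integrand of (2), with $f$ in place of $\hat f_h$, set equal to zero off $[v_{i-1},v_i]$. Divided by its mass, $c_i$ is a unimodal density. Let $u_i^*(h)$ be its trace. The next result says that a mode initially moves almost exactly as its excised part would move alone.

THEOREM 2. *Under* (B), *there are positive constants $h_0$, $\eta$ and $C$, depending on $f$, such that for $h<h_0$ the density $f_h$ has exactly $k$ modes $u_1(h),\dots,u_k(h)$, and*

$$|u_i(h)-u_i^*(h)|+\Big|\frac d{dh}\{u_i(h)-u_i^*(h)\}\Big|\le Ce^{-\eta/h^2}.$$

*Moreover, $\Lambda(f)<\infty$.*

No differentiability is assumed, and the peaks may be flat.

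**4. Extremal examples.** Theorem 1 says that points visited in order, starting from the mean, form an itinerary of length at most $\sqrt3\,\sigma$. Up to an arbitrarily small error there is no other restriction. We state this on the scale $\sqrt3\,\sigma=1$.

THEOREM 3. *Let $x_0=0,x_1,\dots,x_k$ satisfy $\sum_j|x_j-x_{j-1}|<1$, and let $\varepsilon>0$. There are a unimodal density on $[-1,1]$ with $|\sqrt3\,\sigma-1|<\varepsilon$, and bandwidths $h_0>\dots>h_k$, such that $|u(h_j)-x_j|<\varepsilon$ for all $j$. For independent observations from this density, almost surely $h_{\mathrm{crit},1}\to0$, $s\to\sigma$ and $\hat u(h_j)\to u(h_j)$ as $n\to\infty$.*

Thus neither constant in Theorem 1 can be lowered, nor can the constant in the corollary. The bounds can be approached by traces that reverse direction as often as we please. The construction uses nested plateaus, where moving the midpoint by $d$ requires shrinking the half-width by $d$. The same mechanism governs shocks in the inviscid limit of Hopf (1950). Proposition 2 shows that it holds exactly, without any such limit, at the turning points of $\gamma$.

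The whole tree of a sample can be far less vertical than its top.

THEOREM 4. *Every sample of size $n$ and range $D$ has $\hat\Lambda\le(n-1)D$. There is an absolute constant $c>0$ such that, for all large $n$, some sample of size $n$ with $D>0$ has $\hat\Lambda\ge cnD$.*

The example is a slightly perturbed lattice, across which a train of modes passes as $h$ increases. The masses (2) of these modes are exponentially small in $n$.

**5. Future directions.** We have not proved a bound, uniform over samples and sample sizes, for a single trace below $h_{\mathrm{crit},1}$. Theorem 4 does not exclude a constant multiple of the range. The small masses in that example also suggest asking whether the weighted length $\sum_i\int M_i\,|du_i|$ is at most a constant multiple of the range. That would say that the modes which matter to Minnotte's test cannot wander much.

Theorem 2 leaves open whether $\Lambda(f)$ is bounded in terms of $k$ and the length of the support alone. In several dimensions, a log-concave density still has a single trace, and one may ask whether its length is controlled by the covariance matrix. The interpolation argument used here is one-dimensional.

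## APPENDIX

PROOF OF PROPOSITION 1. We omit the subscript $\beta$. By definition $\langle1\rangle=0$ and $\langle y\rangle=1$. Differentiating $F(\theta(\beta),\beta)=0$ gives $\langle y^2\rangle=2\gamma$. With $z=y-\gamma$, therefore,

$$\langle1\rangle=0,\qquad\langle z\rangle=1,\qquad\langle z^2\rangle=0,\qquad\langle z^3\rangle=W^2.\tag{9}$$

If $d=\ell-\gamma$, the polynomial in (i) is $(z-d)(z+d)^2=z^3+dz^2-d^2z-d^3$. This proves (i).

Taking $\ell=m$ and using (7) gives $W^2\ge(\gamma-m)^2$. If $W^2=0$, then $\gamma=m$ and $\langle(y-m)^3\rangle=0$. This is impossible, because the probability measure $(y-m)\,d\nu$ has no atom at $m$. Applying (7) with $\chi=y-a$ and with $\chi=b-y$ gives the rest of (ii).

For (iii), let $q=z^2-W^2=(y-L)(y-R)$. By (9), $\langle q\rangle=\langle yq\rangle=0$. The derivative $\partial g_\beta/\partial\beta=\gamma y-y^2/2$ differs from $-q/2$ by a quantity not depending on $y$. The quotient rule then gives

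$$2\gamma'=\frac d{d\beta}\langle y^2\rangle=-\tfrac12\langle y^2q\rangle+\tfrac12\langle y^2\rangle\langle yq\rangle=-\tfrac12\langle y^2q\rangle .$$

When $\gamma'=0$, the functional thus vanishes on $q$ times any quadratic. Dividing $P$ by $q$ leaves a linear remainder with slope $\{P(R)-P(L)\}/(R-L)$, and (8) follows.

Finally, $L\le m\le R$ by (ii). By (7) and (8),

$$0\le\langle(y-m)(b-y)(y-L)^2\rangle=(R-m)(b-R)(R-L).$$

If $R>m$ this gives $R\le b$, and if $R=m$ the same is immediate. The polynomial $(y-m)(y-a)(y-R)^2$ gives $L\ge a$ in the same way. □

PROOF OF PROPOSITION 2. Write $\gamma_j$, $W_j$ and $\langle\cdot\rangle_j$ for the values at $\beta_j$. Reflecting $f$ changes the sign of $\gamma$ and preserves $W$, so we may assume $\gamma_1\ge\gamma_2$. Let $L=\gamma_2-W_2$ and $R=\gamma_2+W_2$. The quantity to be bounded is then $\gamma_1-L$.

Call a polynomial $p$ of degree at most two *admissible* if

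$$p\ge0\text{ on }[a,b],\qquad p'(R)\le0,\qquad p''\ge0.$$

We first show that

$$\langle(y-L)\,p(y)\,e^{\tau y}\rangle_2\ge0\quad\text{for all admissible }p\text{ and all real }\tau.\tag{10}$$

We begin with an interpolation step of the kind classical for moment inequalities [Karlin and Studden (1966)]. Let $f$ be unimodal about $m$. Let $l_\tau$ be the linear function agreeing with $e^{\tau y}$ at $L$ and $m$, or its tangent at $L$ if $L=m$. By convexity,

$$e^{\tau y}-l_\tau(y)=(y-L)(y-m)\chi(y)$$

with $\chi$ continuous and nonnegative. Apply (7) to $(y-L)^2p\chi$, and (8) to the polynomial $(y-L)p\,l_\tau$. This gives

$$\langle(y-L)p\,e^{\tau y}\rangle_2\ge\langle(y-L)p\,l_\tau\rangle_2=p(R)\,l_\tau(R)\tag{11}$$

for every real $\tau$. Here $p(R)\ge0$, since $R\in[a,b]$. If $\tau\ge0$, then $l_\tau$ is nondecreasing, so $l_\tau(R)\ge l_\tau(L)>0$ and (10) holds.

For $\tau<0$, consider

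$$V(\tau)=\langle(y-L)e^{\tau(y-R)}\rangle_2 .$$

By (8), $V(0)=1$ and $V'(0)=0$. Inequality (11) with $p=(y-R)^2$ shows that $V''\ge0$ everywhere. Hence $V\ge1$ and $V'\le0$ on $(-\infty,0]$. Expanding an admissible $p$ about $R$,

$$e^{-\tau R}\langle(y-L)p\,e^{\tau y}\rangle_2=p(R)V(\tau)+p'(R)V'(\tau)+\tfrac12p''\,V''(\tau).$$

All three terms are nonnegative for $\tau<0$, which completes the proof of (10).

Now let $T$ be normal with mean $\theta(\beta_1)-\theta(\beta_2)$ and variance $\beta_2-\beta_1$. Then $Ee^{Ty}=\exp\{g_{\beta_1}(y)-g_{\beta_2}(y)\}$. We average (10) over $\tau=T$, which is legitimate because $\nu$ is finite with bounded support. Both normalizing denominators are positive, so

$$\langle(y-L)p\rangle_1\ge0\quad\text{for all admissible }p.\tag{12}$$

Take first $p=(y-2\gamma_1+L)^2$. It is admissible because $2\gamma_1-L\ge2\gamma_2-L=R$. By (12) and Proposition 1(i), $W_1^2\ge(\gamma_1-L)^2$, which is the first bound.

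Take next $p=b-y$. Then (12) reads $b+L-2\gamma_1\ge0$, so that

$$\gamma_1-L\le\frac{b-L}2\le\frac{b-a}2.\qquad\square$$

PROOF OF THEOREM 1. We will use the following observation. If $u(h)\to m$ as $h\to0$, then $f$ is unimodal about $m$, up to a null set. This holds because $f_h\to f$ in $L_1$ and $f_h$ is unimodal about $u(h)$.

Assume (A) first. By (6), it suffices to bound the total variation of $\gamma$ on $[0,\infty)$, and we may suppose that $\gamma$ is not constant. By analyticity, the positive zeros $\beta_1<\beta_2<\cdots$ of $\gamma'$ have no finite accumulation point. Put $\beta_0=0$. Between consecutive $\beta_j$ the function $\gamma$ is monotone, and by Proposition 2 its variation on $[\beta_j,\beta_{j+1}]$ is at most $W(\beta_j)-W(\beta_{j+1})$.

Suppose that the sequence has a last term $\beta_r$, $r\ge0$. Then $\gamma$ is monotone beyond $\beta_r$ and bounded by Proposition 1(ii), so it has a limit $m$. By (6), $u(h)\to m$ as $h\to0$, and so $f$ is unimodal about $m$. Proposition 1(ii) now bounds the variation on $[\beta_r,\infty)$:

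$$|\gamma(\beta_r)-m|\le\min\{W(\beta_r),(b-a)/2\}.$$

This settles the case $r=0$. In every other case, whether the sequence is finite or not, telescoping shows that the variation on $[\beta_1,\infty)$ is at most $W(\beta_1)$. One more use of Proposition 2 gives

$$\Lambda(f)\le|\gamma(0)-\gamma(\beta_1)|+W(\beta_1)\le\min\{\sqrt3\,\sigma,(b-a)/2\}.$$

For general $f$, unimodal about $0$ say, let $f^{(K)}$ be the density proportional to $\min(f,K)I_{[-K,K]}$. It satisfies (A), and its support lies within that of $f$. As $K\to\infty$ it tends to $f$ in $L_1$, and its variance tends to $\sigma^2$. For fixed $h$, $(f^{(K)}_h)'\to f_h'$ uniformly. Since $f_h'$ changes sign strictly at $u(h)$, the modes of $f^{(K)}_h$ tend to $u(h)$. Total variation is lower semicontinuous under pointwise convergence, so both bounds pass to $f$.

Having finite variation, $u$ is bounded and has limits at $0$ and $\infty$. The first is identified by the observation above. For the second, (4) gives

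$$\int\frac{e^{\beta(uy-y^2/2)}-1}{\beta y}\,d\kappa(y)=0,\qquad u=u(\beta^{-1/2}).$$

The integrand is at most $e^{\beta u^2/2}|u-y/2|$ in absolute value. Letting $\beta\to0$, dominated convergence yields $u(\infty)=\frac12\int y\,d\kappa=\mu$. □

PROOF OF THEOREM 2. Fix $i$ and translate so that $m_i=0$. Write $c=c_i$, and let $[a,b]$ be its support, so that $a<0<b$. Formula (5) holds under (B), and splits as $F=F_c+F_\rho$ according to $\nu=-dc+\rho$. Since $f-c$ is constant on $[a,b]$, the finite signed measure $\rho$ is carried by the complement of $(a,b)$.

Let $\theta_c(\beta)$ be the zero of $F_c$. By Proposition 1(ii) and (6), $x=\theta_c/\beta$ lies in $[a/2,b/2]$. Put $g(y)=\beta(xy-y^2/2)$, and let $d\kappa=-y\,dc\ge0$ and $Z=\int e^g\,d\kappa$.

Because $c$ is continuous, positive at $0$ and zero at $a$ and $b$, there is $\delta>0$ for which $\kappa$ gives positive mass to both $[a+\delta,-\delta]$ and $[\delta,b-\delta]$. For $y\in[\delta,b-\delta]$ and $y'\ge b$,

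$$g(y)-g(y')=\beta(y'-y)\Big(\frac{y+y'}2-x\Big)\ge\frac{\beta\delta^2}2 .$$

The same bound holds for $y\in[a+\delta,-\delta]$ and $y'\le a$. Therefore $\int e^g\,d|\rho|=O(\epsilon Z)$, where $\epsilon=e^{-\beta\delta^2/2}$.

Changing $\theta$ by at most $1$ multiplies $e^{g}$ by a factor bounded above and below on the support of $f$. Also $\partial_\theta^jF_c=\int y^{j-1}e^{\theta y-\beta y^2/2}\,d\kappa$ for $j\ge1$. So, uniformly for $|\theta-\theta_c|\le1$,

$$\partial_\theta F_c\asymp Z,\qquad\partial_\theta^jF_c=O(Z)\ \ (j=2,3),\qquad\partial_\theta^jF_\rho=O(\epsilon Z)\ \ (j=0,1,2).$$

For large $\beta$ it follows that $F_\theta>0$ on this interval, and that $F$ has a zero $\tilde\theta=\theta_c+O(\epsilon)$ there. Both $F$ and $F_c$ satisfy $\partial_\beta=-\frac12\partial_\theta^2$, whence

$$\tilde\theta'=\frac{\partial_\theta^2F}{2\,\partial_\theta F}(\tilde\theta,\beta)=\frac{\partial_\theta^2F_c}{2\,\partial_\theta F_c}(\theta_c,\beta)+O(\epsilon)=\theta_c'+O(\epsilon).$$

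By (5), $u_i=\tilde\theta/\beta$ is a mode of $f_h$. Since $u_i^*=\theta_c/\beta$, the stated estimate holds for any $\eta<\delta^2/2$.

For small $h$ this mode lies in the interior of the support of $c_i$, so the $k$ modes obtained are distinct. There are no others. Indeed, convolution with a normal density does not increase the number of sign changes [Karlin (1968)], so $f_h'$ has at most $2k-1$ of them. By Theorem 1, the bandwidths $h<h_0$ make a finite contribution to $\Lambda(f)$.

For $h\ge h_0$, each mode gives a zero of $G(x,\beta)=F(\beta x,\beta)/\beta$ in the rectangle $[v_0,v_k]\times[0,h_0^{-2}]$. The function $G$ is entire, since $F(0,0)=0$, and is not identically zero. The real zero set of such a function has finite one-dimensional Hausdorff measure in every compact set. That measure bounds the integral over $x$ of the number of zeros with abscissa $x$ [Federer (1969), 3.4.8 and 2.10.11]. The remaining contribution is therefore finite too. □

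PROOF OF THEOREM 3. Put $w_0=1$ and $w_j=w_{j-1}-|x_j-x_{j-1}|-\eta$, with $\eta>0$ so small that $w_k>0$. Each interval $J_j=[x_j-w_j,x_j+w_j]$ lies in the interior of its predecessor. Fix $0<d<\min(\varepsilon,w_k)$. For positive weights $\alpha_j$, with $\alpha_0=1$, the functions $r_j=\sum_{i\le j}\alpha_iI_{J_i}$ are unimodal, and

$$(r_j*\phi_h)'(x)=\sum_{i\le j}\alpha_i\{\phi_h(x-x_i+w_i)-\phi_h(x-x_i-w_i)\}.$$

Among the endpoints of $J_0,\dots,J_j$, the unique one nearest to $x_j\pm d$ is $x_j\pm w_j$. Its term dominates as $h\to0$. Thus, for all small $h$,

$$(r_j*\phi_h)'(x_j-d)>0>(r_j*\phi_h)'(x_j+d).\tag{13}$$

We choose the bandwidths and weights alternately. Given $\alpha_0,\dots,\alpha_j$, take $h_j$ below the earlier bandwidths and satisfying (13). Then take $\alpha_{j+1}$ so small that the strict inequalities already obtained at $h_0,\dots,h_j$ remain true for $r_{j+1}$. The density $f$ proportional to $r_k$ has $|u(h_j)-x_j|<d$ for every $j$. Since $\alpha_1,\dots,\alpha_k$ may be taken as small as we wish, its variance can be made arbitrarily close to $1/3$.

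For each fixed $h$, $\hat f_h'$ and $\hat f_h''$ converge uniformly to $f_h'$ and $f_h''$ almost surely. All critical points of $\hat f_h$ lie in $[-1,1]$, and $f_h$ has just one, which is nondegenerate. So $\hat f_h$ is eventually unimodal, with mode tending to $u(h)$. Applying this to $h_0,\dots,h_k$ and to a sequence of bandwidths tending to zero gives the claims about $\hat u$ and $h_{\mathrm{crit},1}$. The strong law gives $s\to\sigma$. □

PROOF OF THEOREM 4. Every mode lies between the extreme observations, and a mode at $x$ requires

$$\sum_j(X_j-x)e^{-\beta(X_j-x)^2/2}=0.$$

For $x\ne\bar X$ the left side is nonzero at $\beta=0$. It is then a nontrivial sum of at most $n$ exponentials in $\beta$, and has at most $n-1$ real zeros by Rolle's theorem. Integrating over $x$ gives the upper bound.

For the lower bound, let $K=\lfloor(n-1)/2\rfloor$, $\lambda=1/100$ and $\zeta=\lambda(1+\mathrm i)$. Take

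$$X_j=j+\epsilon_j,\qquad\epsilon_j=e^{-3\lambda K}\operatorname{Re}e^{\zeta j},\qquad-K\le j\le n-1-K.$$

On this index set $\epsilon_j=O(e^{-2\lambda K})$, so $0<D\le n$ for large $n$. The following estimates are uniform over $|x|\le K/2$ and $K\le h^2\le2K$. For $r=1,2$, Taylor's theorem gives

$$n\hat f_h^{(r)}(x)=\sum_j\phi_h^{(r)}(x-j)-\sum_j\epsilon_j\phi_h^{(r+1)}(x-j)+O(Ke^{-4\lambda K}).$$

For $|j|>K$ we have $(x-j)^2/(2h^2)\ge|j|/16$ and $|\epsilon_j|\le e^{\lambda|j|}$. Since $1/16-\lambda>4\lambda$, both sums may be extended over all integers within the same error. By Poisson summation, for complex $z$ and integers $p\ge1$,

$$\sum_{j\in\mathbb Z}e^{zj}\phi_h^{(p)}(x-j)=\sum_{l\in\mathbb Z}z_l^{\,p}\,e^{z_lx+z_l^2h^2/2},\qquad z_l=z+2\pi\mathrm il .$$

We use this with $z=0$ and $z=\zeta$. In both cases the terms with $l\ne0$ total $O(e^{-K})$, and for $z=0$ the term $l=0$ vanishes.

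Put $\omega=\lambda x+\lambda^2h^2$ and $A=2\lambda^2e^{\lambda x-3\lambda K}$. As $A\ge2\lambda^2e^{-7\lambda K/2}$, all the errors are $o(A)$. Using $\zeta^2=2\mathrm i\lambda^2$, we obtain

$$n\hat f_h'(x)=A\{\sin\omega+o(1)\},\qquad n\hat f_h''(x)=\lambda A\{\sin\omega+\cos\omega+o(1)\}.$$

Fix $x$ and let $h^2$ run from $K$ to $2K$. Each time $\omega$ crosses the interval of radius $\pi/8$ about an odd multiple of $\pi$, $\hat f_h'(x)$ changes sign while $\hat f_h''(x)<0$. Hence $x$ is a mode for at least $\lambda^2K/(2\pi)-2$ bandwidths. Integrating over $|x|\le K/2$ gives

$$\hat\Lambda\ge K\Big(\frac{\lambda^2K}{2\pi}-2\Big)\ge cnD$$

for an absolute constant $c>0$ and all large $n$. □
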